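\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\nt}{\mathit{not}\ }
\newcommand{\goal}{\mathit{goal}}

\title{A Decidable Complexity Gap for\\ Projection-Free P2P Deductive Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the P2P (peer to peer) deductive databases of Caroprese and Zumpano, peers import maximal consistent sets of facts, or minimal sets of facts that restore consistency. Query answering is intractable in general. This paper asks for which fixed rules and constraints it is feasible.

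We consider constant-free systems whose rules negate only base atoms and are \emph{projection-free}: every body variable occurs in the head. The topology and the integrity constraints are otherwise arbitrary, and the data may veto individual maximal imports or demand individual minimal imports. Under the Max or the Min Weak Model Semantics, every such system is of one of two kinds:
(i) its preferred models over $n$ constants can be listed in time $n^{O(\log n)}$, so every polynomial-time query can be answered exactly in that time;
(ii) it can have $2^{\Omega(n)}$ preferred models, and a fixed existential query is coNP-hard.
It is decidable which case holds. The same gap holds for unions of conjunctive queries over any constant-free relational universal theory, guarded or not.

For maximal systems that negate only base atoms, also in constraints, and are projection-free or nonrecursive, we obtain an exact and decidable dichotomy between polynomial time and coNP-completeness, without vetoes. In contrast, when maximal and minimal mapping rules are combined, intermediate numbers of preferred models occur and the classification becomes undecidable.
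\end{abstract}

\section{Introduction}

In a P2P database, autonomous sources exchange facts through mapping rules \cite{Halevy,Calv04}. Imported facts may violate the integrity constraints of the peer that receives them, and they may also be needed to satisfy those constraints.

Caroprese and Zumpano \cite{CZ} model both situations. A \emph{maximal mapping rule} $H\leftharpoonup B$ imports as much as consistency permits. A \emph{minimal mapping rule} $H\leftharpoondown B$ imports only what consistency requires. These rules give the Max and the Min Weak Model Semantics and, when used together, the Max-Min Weak Model Semantics. The authors place query answering at the second level of the polynomial hierarchy. Because of this cost, their prototype replaces the preferred models with a three-valued model computable in polynomial time.

A worst-case bound for the whole language says little about a given system. Its designer fixes the rules and constraints, while the data change and the queries are not known in advance. The natural question is therefore: \emph{for which rules and constraints can the exact semantics be afforded, whatever the query?} The following examples show that the answer is not apparent from the syntax.

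\begin{example}
Peer 1 imports pairs with the rule $1{:}p(X,Y)\leftharpoonup 2{:}q(X,Y)$.
\begin{itemize}
\item Under the key constraint $\leftarrow 1{:}p(X,Y),\,1{:}p(X,Z),\,Y\neq Z$, every key value can offer a separate choice. There can be exponentially many preferred models.
\item Under the constraint $\leftarrow 1{:}p(X,Y),\,1{:}p(X',Y'),\,Y<X'$, the imported pairs must be pairwise overlapping intervals. There can be arbitrarily many disjoint conflicts. However, pairwise overlapping intervals all contain the largest of their left endpoints, so there are at most $n$ preferred models over $n\ge1$ constants. \qed
\end{itemize}
\end{example}

\begin{example}
Peer 1 imports $\mathit{low}$ and $\mathit{high}$ through minimal mapping rules, under the constraint
\[\leftarrow 1{:}\mathit{item}(X),\ \nt 1{:}\mathit{low}(X),\ \nt 1{:}\mathit{high}(X).\]
There can be $2^n$ preferred models. Now add
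\[\leftarrow 1{:}\mathit{high}(X),\ 1{:}\mathit{item}(Y),\ X<Y,\ \nt 1{:}\mathit{high}(Y).\]
Each item still has two alternatives, but a preferred model is determined by a threshold. At most $n+1$ preferred models remain. \qed
\end{example}

In general, constraints can propagate choices along arbitrarily long chains and can simulate computations. One might therefore expect systems of every intermediate complexity, systems with few preferred models that are very hard to find, and systems with exponentially many preferred models on which all queries are easy. We show that a large class of systems has a much simpler structure.

\paragraph{Contributions.}
Throughout, rules and constraints contain no constants, and standard and mapping rules negate only base atoms.
\begin{itemize}
\item \emph{A gap theorem} (Theorem~\ref{gap}). Consider a maximal or a minimal system with projection-free rules, whose data may veto maximal imports or demand minimal ones. Either its preferred models can always be listed in time $n^{O(\log n)}$, or they can be exponentially many and a fixed query is coNP-hard. The alternative is decidable. Cyclic networks, and constraints with negation, joins and comparisons, are all allowed.
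\item \emph{The same gap for universal theories} (Corollary~\ref{univ}). It holds for unions of conjunctive queries over every constant-free relational universal theory. Earlier classifications that quantify over all queries concern description logics and guarded logics invariant under disjoint unions \cite{LW,HLPW}.
\item \emph{An exact dichotomy} (Theorem~\ref{exact}). For maximal systems whose constraints also negate only base atoms, and whose rules are projection-free or nonrecursive, the two cases are polynomial time and coNP-completeness. No vetoes are needed.
\item \emph{The limits of the gap} (Theorem~\ref{nogap}). The gap in the number of preferred models, and its decidability, both fail if the two kinds of mapping rules are combined, if recursive rules may project, or if demands are excluded from minimal systems.
\end{itemize}
We do not prove that the bound $n^{O(\log n)}$ can be made polynomial in general, and we know no system for which it cannot.

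\paragraph{Structure of the paper.}
Section~\ref{bg} collects the combinatorial tools, and Section~\ref{sys} defines P2P systems. Section~\ref{pref} analyses their preferred models. Section~\ref{cx} derives the complexity results, and Section~\ref{disc} examines their hypotheses. Related works and conclusions are in Sections~\ref{rw} and~\ref{concl}.

\section{Background}\label{bg}

We use standard Datalog terminology \cite{AHV}. Constants are rational numbers, built-in atoms are comparisons, and all rules and constraints are safe. For a set $F$ of ground atoms and a set $S$ of constants, $F|_S$ is the set of atoms of $F$ whose arguments all lie in $S$. Logarithms are binary.

\subsection{Ramsey's Theorems}

We use two results from \cite{Ramsey}.
\begin{itemize}
\item[(R1)] For all $w,c,m$, every colouring with $c$ colours of the $w$-element subsets of a sufficiently large set is constant on the $w$-element subsets of some $m$-element set.
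\item[(R2)] It is decidable whether a universal first-order sentence over a relational signature, with equality, has arbitrarily large finite models.
\end{itemize}

\subsection{Maximal Independent Sets}

A set of vertices of a hypergraph is \emph{independent} if it contains no edge, and \emph{dependent} otherwise. A \emph{$k$-matching minor} consists of $k$ disjoint pairs of vertices and a vertex set $Z$ such that $Z$ together with any one pair is dependent, while $Z$ together with one vertex from each pair is always independent.
\begin{itemize}
\item[(Y)] For fixed $r$ and $k$, a hypergraph with edges of size at most $r$ and no $k$-matching minor has polynomially many maximal independent sets \cite[Theorem 1.5]{Yolov}.
\item[(EG)] For fixed $r$, the maximal independent sets of a hypergraph with edges of size at most $r$ can be listed in time polynomial in the size of the input and the output \cite{EG}.
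\end{itemize}

\subsection{Partial Functions}

Let $\F$ be a family of partial functions from an $N$-element set to $\{0,1\}$. It is \emph{separated} if any two distinct members take different values at some point where both are defined. It \emph{shatters} a set $T$ if every total function $T\to\{0,1\}$ is a restriction of a member. The following bound is known \cite{ABCH}. We include the halving proof, in the style of \cite{AHHM}.

\begin{lemma}\label{halving}
If $\F$ is separated and shatters no set of size $k$, then $|\F|\le (N+1)^{k\log(N+1)}$.
\end{lemma}

\begin{proof}
Let $s(\F)\le (N+1)^k$ be the number of shattered sets. We show by induction on $s=s(\F)$ that a nonempty separated family has at most $(N+1)^{\log s}$ members. If $s=1$ there is only one member, since two members would shatter a point.

Let $s\geq2$, and let $\F_{x,b}$ consist of the members with value $b$ at $x$. No set shattered by $\F_{x,b}$ contains $x$. If both $\F_{x,0}$ and $\F_{x,1}$ shatter $T$, then $\F$ shatters both $T$ and $T\cup\{x\}$. Hence $s(\F_{x,0})+s(\F_{x,1})\le s$, and we can choose $b_x$ with $s(\F_{x,b_x})\le s/2$. By separation, at most one member lies outside all the families $\F_{x,b_x}$. Thus
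\[|\F|\le 1+N(N+1)^{\log s-1}\le (N+1)^{\log s}.\qedhere\]
\end{proof}

\section{P2P Systems}\label{sys}

We follow \cite{CZ}, but separate the fixed part of a system from its data. Each predicate belongs to one peer and is a \emph{base}, a \emph{derived} or a \emph{mapping} predicate. Peer identifiers are omitted where they play no role.

\begin{definition}\textsc{[Schema].}
A \emph{schema} $\Sigma=\langle LP,MP,IC\rangle$ consists of finite, constant-free sets of:
\begin{itemize}
\item standard rules $H\leftarrow B$, which define the derived predicates of a peer;
\item maximal mapping rules $H\leftharpoonup B$ and minimal mapping rules $H\leftharpoondown B$, which define the mapping predicates of a peer from the predicates of another;
\item integrity constraints $\leftarrow B$.
\end{itemize}
Standard and mapping rules may negate only base atoms. Constraints may negate any atom. Each mapping predicate is defined by rules of one kind, and its atoms are called maximal or minimal accordingly. The schema is:
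\begin{itemize}
\item \emph{maximal} (\emph{minimal}) if all its mapping rules are maximal (minimal), and \emph{mixed} otherwise;
\item \emph{projection-free} if, in each standard or mapping rule, every variable occurs in the head;
\item \emph{positive} if its constraints also negate only base atoms;
\item \emph{nonrecursive} if no predicate depends on itself through standard and mapping rules. \qed
\end{itemize}
\end{definition}

Being projection-free places no restriction on the constraints or on the topology.

Let $\At(S)$ be the set of all ground mapping atoms over a set $S$ of constants. Fix $w\ge2$ that bounds all arities and the number of variables of each rule and constraint. Fix $r\geq 1$ such that $|\At(S)|\le r$ whenever $|S|\le w$.

\begin{definition}\textsc{[Instance].}
An \emph{instance} $(U,D,V)$ consists of a finite set $U$ of constants, a set $D$ of base facts over $U$, and a set $V\subseteq\At(U)$ of \emph{pins}. A pinned maximal atom $a$ is a \emph{veto} and stands for the constraint $\leftarrow a$. A pinned minimal atom $a$ is a \emph{demand} and stands for $\leftarrow\nt a$. We write $n=|U|$. \qed
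\end{definition}

Pins let a peer refuse, or insist on, an individual fact. If a mapping predicate copies a base relation that is used nowhere else, a veto has the same effect on the imports as deleting the source fact. In the same situation, demanding an offered fact has the same effect as storing it locally.

\begin{definition}\textsc{[Weak and Preferred Models].}
A set $M$ of ground atoms is a \emph{weak model} of $(U,D,V)$ if it satisfies $IC$ and the pins, and it is the least model of
\[D\ \cup\ \mathit{ground}(LP)\ \cup\ \{H\leftarrow B \mid H\in M,\ H\leftharpoonup B\text{ or }H\leftharpoondown B\text{ is in }\mathit{ground}(MP)\}.\]
Here rules are grounded over $U$, and negated base atoms are evaluated in $D$.

A weak model $M$ is \emph{preferred} if no weak model has a strictly larger set of maximal atoms, and none has the same maximal atoms and a strictly smaller set of minimal atoms. Sets are compared by inclusion. \qed
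\end{definition}

For maximal, minimal and mixed schemas, these are respectively the maximal, minimal and max-min weak models of \cite{CZ}.

For $I\subseteq\At(U)$, let $\Ext(D,I)$ be the least model of $D\cup I\cup LP$. Its mapping atoms are exactly $I$. A weak model $M$ with mapping atoms $I$ equals $\Ext(D,I)$. Indeed, $M$ is a model of $D\cup I\cup LP$, and $\Ext(D,I)$ satisfies all the rules whose least model is $M$.

The \emph{cost} of $M$ is the subset of $\At(U)$ formed by its true minimal atoms and its false maximal atoms. A weak model is determined by its cost, and it respects the pins exactly when its cost contains $V$. With $D$ understood, for $S\subseteq U$ we put
\[\W(S)=\{\text{costs of the weak models of }(S,D|_S,\emptyset)\}.\]
An \emph{optimal cost} of $(U,D,V)$ is an inclusion-minimal member of $\{X\in\W(U)\mid V\subseteq X\}$. For a maximal or a minimal schema, the optimal costs are exactly the costs of the preferred models.

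\begin{proposition}\textsc{[Locality].}\label{local}
Let $\Sigma$ be projection-free and $X\subseteq\At(U)$. If $X\in\W(U)$, then $X|_S\in\W(S)$ for all $S\subseteq U$. Conversely, if $X|_S\in\W(S)$ for all $S\subseteq U$ with $|S|\le w$, then $X\in\W(U)$.
\end{proposition}

\begin{proof}
A ground rule whose head is over $S$ has its whole body over $S$. Hence taking least models commutes with restriction to $S$. This applies both to $\Ext$ and to the program in the definition of weak models.

Let $I$ be the set of mapping atoms that corresponds to the cost $X$, and let $M=\Ext(D,I)$. Then $X|_S\in\W(S)$ if and only if $M|_S$ is a weak model of $(S,D|_S,\emptyset)$. This holds if and only if $M$ agrees over $S$ with the least model in the definition, and satisfies all ground constraints over $S$. Both claims follow, because each atom and each ground constraint has at most $w$ constants.
\end{proof}

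\section{Preferred Models of Projection-Free Systems}\label{pref}

In this section $\Sigma$ is projection-free. We use only Proposition~\ref{local} and the fact that $\W$ is computable and invariant under order-preserving renaming of constants.

If $\W(U)$ is closed under intersection, there is at most one optimal cost. Every choice therefore comes from a failure of this closure, and by locality the failure is visible on few constants.

\begin{definition}\textsc{[Fork].}
A \emph{fork} of an instance is a triple $(S,Y_0,Y_1)$ with $S\subseteq U$, $|S|\le w$, $Y_0,Y_1\in\W(S)$ and $Y_0\cap Y_1\notin\W(S)$. The set $S$ is its \emph{support}.

Forks $(S_i,Y_{i,0},Y_{i,1})$, $1\le i\le k$, are \emph{independent} if for every $\sigma\in\{0,1\}^k$ some $X\in\W(S_1\cup\dots\cup S_k)$ satisfies $X|_{S_i}=Y_{i,\sigma_i}$ for all $i$.

The schema is \emph{wild} if, for every $k$, some instance has $k$ independent forks. Otherwise it is \emph{tame}. \qed
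\end{definition}

In a fork, $Y_0\ne Y_1$. It follows that independent forks have distinct supports. By locality, a subsequence of an independent sequence is independent. None of these notions depends on the pins.

\subsection{Tame Schemas}

We first bound the number of optimal costs.

\begin{proposition}\label{few}
If $\Sigma$ is tame, every instance has $n^{O(\log n)}$ optimal costs.
\end{proposition}

\begin{proof}
Associate with each optimal cost $X$ a partial function on the forks. Its value at $(S,Y_0,Y_1)$ is $b$ if $X|_S=Y_b$, and it is undefined if there is no such $b$.

Let $X\ne X'$ be optimal. The set $X\cap X'$ contains $V$ and is strictly contained in $X$, so it is not in $\W(U)$. By locality, $(S,X|_S,X'|_S)$ is a fork for some $S$. Thus the partial functions are distinct and form a separated family.

A shattered set of forks is independent, so its size is bounded by a constant. There are $O(n^w)$ forks, and Lemma~\ref{halving} applies.
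\end{proof}

This bound does not by itself give an algorithm, even for deciding whether a weak model exists. We use it instead on instances of constant size, to obtain a stronger local property.

\begin{definition}\textsc{[Defect].}
A \emph{defect} is a pair $(S,Y)$ with $S\subseteq U$, $|S|\le w$, $Y\subsetneq\At(S)$ and $Y\notin\W(S)$. Its \emph{exits} are the atoms of $\At(S)\setminus Y$.

A list of defects $(S_i,Y_i)$, $1\le i\le k$, possibly with repetitions, is \emph{free} if, for every choice of an exit $a_i$ of each, some $X\in\W(S_1\cup\dots\cup S_k)$ contains $Y_1\cup\dots\cup Y_k$ and none of $a_1,\dots,a_k$. \qed
\end{definition}

\begin{proposition}\label{nofree}
If $\Sigma$ is tame, there is $k\geq1$ such that no instance has a free list of $k$ defects.
\end{proposition}

\begin{proof}
Given a free list of length $k$, restrict the instance to $\bigcup_i S_i$ and take $\bigcup_i Y_i$ as its pins. The new instance has at most $wk$ constants.

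Let $X$ be an optimal cost. For each $i$ we have $Y_i\subseteq X|_{S_i}\in\W(S_i)$, so $X$ contains an exit of the $i$-th defect. If the exits $a_i$ are chosen independently and uniformly, $X$ avoids all of them with probability at most $(1-1/r)^k\le e^{-k/r}$.

By freeness, every choice is avoided by some cost containing the pins, and hence by an optimal one. So there are at least $e^{k/r}$ optimal costs. For large $k$ this contradicts Proposition~\ref{few}.
\end{proof}

\begin{proposition}\label{algo}
If $\Sigma$ is tame, the optimal costs of an instance can be listed in time $n^{O(\log n)}$.
\end{proposition}

\begin{proof}
Fix $k$ as in Proposition~\ref{nofree}. A \emph{state} is a pair $(P,Q)$ of subsets of $\At(U)$, which hold the atoms included in the cost and those excluded from it. The state is \emph{admissible} if, for every $S\subseteq U$ with $|S|\le wk$, some $Y\in\W(S)$ satisfies $P|_S\subseteq Y$ and $Y\cap Q=\emptyset$. Admissibility can be tested in polynomial time, and it is preserved when $P$ or $Q$ shrinks.

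\emph{(The potential.)} A multiset $T=\{(S_1,Y_1),\dots,(S_t,Y_t)\}$ of defects is \emph{alive} at $(P,Q)$ if
\[(P\cup Y_1\cup\dots\cup Y_t,\ Q\cup\{a_1,\dots,a_t\})\]
is admissible for every choice of exits $a_1,\dots,a_t$. Let $\Phi(P,Q)$ be the number of alive multisets.

Every defect has an exit, so a submultiset of an alive multiset is alive. An alive multiset of size $k$ would be a free list, as is seen by taking $S=\bigcup_iS_i$. Hence all alive multisets have fewer than $k$ members. There are $O(n^w)$ defects, so $\Phi$ is polynomially bounded and computable in polynomial time.

Enlarging $P$ or $Q$ creates no new alive multisets. At an admissible state $\Phi\ge1$, since the empty multiset is alive.

\emph{(Progress.)} Let $(P,Q)$ be admissible and $P\notin\W(U)$. We claim that some atom $a\notin P\cup Q$ satisfies
\begin{equation}\label{drop}
\Phi(P,Q\cup\{a\})\le\Bigl(1-\frac1{kr}\Bigr)\Phi(P,Q).
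\end{equation}
By locality there is $S$ with $|S|\le w$ and $P|_S\notin\W(S)$. Admissibility gives $P|_S\ne\At(S)$, so $d=(S,P|_S)$ is a defect. Write $T+d$ for $T$ with one more copy of $d$. Since $P|_S\subseteq P$, the multiset $T+d$ is alive at $(P,Q)$ if and only if $T$ is alive at $(P,Q\cup\{a\})$ for every exit $a$ of $d$.

Group the multisets alive at $(P,Q)$ into classes whose members differ only in the multiplicity of $d$. Each class has at most $k$ members, so there are at least $\Phi(P,Q)/k$ classes. If $T$ is the largest member of a class, then $T+d$ is not alive. Hence $T$ ceases to be alive when some exit of $d$ is added to $Q$.

There are at most $r$ exits, so one exit $a$ removes at least $\Phi(P,Q)/(kr)$ multisets. This is (\ref{drop}). The atom $a$ is not in $P$ because it is an exit. It is not in $Q$ because $\Phi$ strictly decreases.

\emph{(The algorithm.)} Start from $(V,\emptyset)$. At a state $(P,Q)$:
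\begin{enumerate}
\item if the state is not admissible, return;
\item if $P\in\W(U)$, record $P$ and return;
\item otherwise choose $a\notin P\cup Q$ satisfying (\ref{drop}), and explore both $(P\cup\{a\},Q)$ and $(P,Q\cup\{a\})$.
\end{enumerate}
Each branch has length at most $|\At(U)|$. By (\ref{drop}), it adds at most $1+kr\ln\Phi(V,\emptyset)=O(\log n)$ atoms to $Q$, when the initial state is admissible. A node is determined by its depth and by the positions of these additions. So there are $n^{O(\log n)}$ nodes, and each takes polynomial time.

\emph{(Correctness.)} Every recorded set lies in $\W(U)$ and contains $V$. Let $X$ be optimal, and follow the branch on which $P\subseteq X$ and $Q\cap X=\emptyset$. The restrictions of $X$ show that all its states are admissible. The branch therefore records a subset of $X$, which equals $X$ by optimality. Hence the optimal costs are exactly the inclusion-minimal recorded sets.
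\end{proof}

\subsection{Wild Schemas}

The definition of wildness gives independent forks but no way to construct them. Disjoint copies of one fork need not be independent, as the examples of the introduction show. We replace disjoint copies by homogeneous sequences.

\begin{proposition}\label{ramsey}
It is decidable whether a projection-free schema is wild. For a fixed wild schema, an instance with $k\ge w$ independent forks, whose supports cover $U$, can be constructed in time polynomial in $k$.
\end{proposition}

\begin{proof}
\emph{(Uniform sequences.)} The \emph{type} of a sequence of $w$ forks is the isomorphism type of the following structure. Its domain is the union of their supports. It carries the order, the facts of $D$, and the three components of each fork, labelled by the position of that fork. There are finitely many types, and they can be listed.

A sequence of at least $w$ forks is \emph{uniform of type $\tau$} if all its subsequences of length $w$ have type $\tau$. We always restrict the instance to the union of the supports.

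Two uniform sequences of the same type and length are isomorphic. Indeed, map the $j$-th smallest constant of the $i$-th support to its counterpart. Each equality, comparison or atom involves constants from at most $w$ supports, so its truth is determined by $\tau$. For the same reason, if a uniform sequence of type $\tau$ and length $k$ exists, it can be constructed from $\tau$ in time polynomial in $k$.

\emph{(Ladders.)} A \emph{ladder} of type $\tau$ with $m$ rungs is a uniform sequence $f_1,\dots,f_{2m}$ of type $\tau$, together with one set $X\in\W(S_1\cup\dots\cup S_{2m})$ such that
\[X|_{S_{2i-1}}=Y_{2i-1,0}\quad\text{and}\quad X|_{S_{2i}}=Y_{2i,1}\qquad(1\le i\le m).\]
Its $i$-th rung is the pair $f_{2i-1},f_{2i}$. We claim that $\Sigma$ is wild if and only if some type has arbitrarily long ladders.

If $\Sigma$ is wild, (R1) gives arbitrarily long sequences that are both independent and uniform. Some type occurs with unbounded lengths, and independence supplies $X$.

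Conversely, take a ladder of type $\tau$ with at least $k\ge w$ rungs, and let $\sigma\in\{0,1\}^k$. The forks $f_{2i-1+\sigma_i}$, $1\le i\le k$, form a uniform sequence of type $\tau$, and the restriction of $X$ realizes $\sigma$ on it. This sequence is isomorphic to $f_1,\dots,f_k$, so $\sigma$ is also realized on $f_1,\dots,f_k$. Hence the uniform sequence of type $\tau$ and length $k$ is independent. This proves the claim and gives the required construction.

\emph{(Decidability.)} Fix $\tau$. We may assume that its supports have a common size $s$, since otherwise no uniform sequence of type $\tau$ is longer than $w$. List the constants of rung $i$ as $u_{i,1},\dots,u_{i,2s}$, one support after the other, each in increasing order.

Describe a ladder by a relational structure whose elements are its rungs. The structure has the order of the rungs, and unary relations that record the sets $Y_0,Y_1$ of the two forks of a rung. In addition, let $p$ be $=$, $<$, a base predicate (read in $D$) or a mapping predicate (read in $X$). For each such $p$ and all positions $j_1,\dots,j_t\le 2s$, the structure has the relation
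\[\{(i_1,\dots,i_t)\mid p(u_{i_1,j_1},\dots,u_{i_t,j_t})\}.\]

A finite structure of this signature with at least $w$ elements describes a ladder of type $\tau$ exactly when:
\begin{itemize}
\item the rungs are linearly ordered, the relations for $=$ define a congruence on the pairs $(i,j)$, and those for $<$ linearly order its classes;
\item every $w$ forks, taken in order and with their supports listed increasingly, have type $\tau$;
\item $X$ has the prescribed restrictions to the supports;
\item $X|_S\in\W(S)$ for every set $S$ of at most $w$ constants.
\end{itemize}
The last condition suffices by locality. Each condition concerns boundedly many rungs at a time, so together they form a universal sentence computable from $\Sigma$ and $\tau$. It remains to apply (R2) to each type.
\end{proof}

\section{Query Answers and Complexity}\label{cx}

A \emph{query} is a fixed polynomial-time property of $M\cup E$. Here $M$ is a weak model, and $E$ is a set of facts over $U$ that is given with the instance. The predicates of $E$ are \emph{auxiliary}: they are fixed with the query and do not occur in $\Sigma$. A query may mention the predicates of any peer.

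A query holds under \emph{brave} reasoning if it holds in some preferred model, and under \emph{cautious} reasoning if it holds in all of them. We measure data complexity. As in \cite{LW,HLPW}, a schema is judged by all its queries, so particular queries may be easy for a hard schema.

\begin{theorem}\textsc{[Gap Theorem].}\label{gap}
Let $\Sigma$ be a projection-free schema that is maximal or minimal, and allow pins in instances.
\begin{enumerate}
\item If $\Sigma$ is tame, the preferred models of an instance can be listed in time $n^{O(\log n)}$. Brave and cautious reasoning for every query take time $n^{O(\log n)}$.
\item If $\Sigma$ is wild, then for every $n\ge w^2$ some instance with at most $n$ constants has at least $2^{\lfloor n/w\rfloor}$ preferred models. Cautious reasoning is coNP-hard for a fixed existential first-order query. If $\Sigma$ is minimal, this query is a union of conjunctive queries.
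\item It is decidable which case holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Items 1 and 3 follow from Propositions~\ref{algo} and~\ref{ramsey}.

For item 2, construct $k$ independent forks by Proposition~\ref{ramsey}, so that $|U|\le wk$, and put $V=\bigcup_i(Y_{i,0}\cap Y_{i,1})$. Say that an optimal cost $X$ \emph{admits} $b$ at $i$ if $X|_{S_i}\subseteq Y_{i,b}$. We have two facts.
\begin{itemize}
\item[(A)] No optimal cost admits both values at $i$. Otherwise, since it contains $V$, its restriction to $S_i$ would equal $Y_{i,0}\cap Y_{i,1}\notin\W(S_i)$.
\item[(B)] For every $\sigma\in\{0,1\}^k$, some optimal cost admits $\sigma_i$ at every $i$. Indeed, the cost that realizes $\sigma$ contains $V$, so it contains an optimal cost.
\end{itemize}
Hence there are at least $2^k$ preferred models. Taking $k=\lfloor n/w\rfloor$ gives the stated bound.

\emph{(Hardness.)} For a mapping predicate $p$, let $\hat p(\bar X)$ be $p(\bar X)$ if $p$ is minimal, and $\nt p(\bar X)$ if $p$ is maximal. The query is the atom $\goal$ defined by the following rules, for all mapping predicates $p$ and all $b,b_1,b_2,b_3\in\{0,1\}$:
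\begin{align*}
e_b(Z)&\leftarrow \mathit{ex}_{p,b}(Z,\bar X),\ \hat p(\bar X),\\
\goal&\leftarrow \mathit{cl}_{b_1b_2b_3}(Z_1,Z_2,Z_3),\ e_{b_1}(Z_1),\ e_{b_2}(Z_2),\ e_{b_3}(Z_3).
\end{align*}
The predicates $\mathit{ex}_{p,b}$ and $\mathit{cl}_{b_1b_2b_3}$ are auxiliary. Unfolding these rules gives a query of the required form.

Let $\varphi$ be a 3-CNF formula with variables $z_1,\dots,z_m$. Use the instance above with $k=(m+1)^w$. Its $k$ supports are distinct, so $(|U|+1)^w\ge k$ and there are distinct constants $c_1,\dots,c_m\in U$. Let $E$ contain:
\begin{itemize}
\item $\mathit{ex}_{p,b}(c_i,\bar c)$, for each $i\le m$, each $b$ and each $p(\bar c)\in\At(S_i)\setminus Y_{i,b}$;
\item $\mathit{cl}_{b_1b_2b_3}(c_{i_1},c_{i_2},c_{i_3})$, for each clause $(z_{i_1}=b_1)\vee(z_{i_2}=b_2)\vee(z_{i_3}=b_3)$ of $\varphi$.
\end{itemize}
This takes polynomial time. In a preferred model, $e_b(c_i)$ holds exactly when its cost does not admit $b$ at $i$. So $\goal$ is false exactly when every clause has an admitted literal.

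By (B), a satisfying assignment gives a preferred model in which $\goal$ is false. By (A), the admitted values of such a model extend to a satisfying assignment. Thus $\goal$ holds under cautious reasoning if and only if $\varphi$ is unsatisfiable.
\end{proof}

The argument is not tied to mapping rules. Recall that a Boolean query is \emph{certain} for a theory and a set of facts if it holds in every model of the theory that contains those facts, with distinct constants denoting distinct elements.

\begin{corollary}\label{univ}
Let $O$ be a finite set of constant-free universal sentences over a relational signature, with equality. Either certainty with respect to $O$ can be decided in time $n^{O(\log n)}$ for every Boolean union of conjunctive queries, or it is coNP-hard for some such query. An algorithm, given $O$, selects an alternative that holds.
\end{corollary}

\begin{proof}
Treat all predicates of $O$ as minimal mapping predicates, and let $\W(S)$ consist of the sets of atoms over $S$ that satisfy all ground instances of $O$ over $S$. Proposition~\ref{local} holds as soon as $w$ bounds the arities and the number of variables of each sentence in prenex form. Hence Section~\ref{pref} and the proof of Theorem~\ref{gap} apply unchanged.

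Given a set of facts, let $U$ be its set of constants, $V$ its facts over the predicates of $O$, and $E$ the remaining facts. Universal sentences are preserved by restriction to $U$, and the queries are monotone. So a query is certain exactly when it holds in $X\cup E$ for every optimal cost $X$. In the hardness reduction, add an auxiliary unary relation listing $U$, so that every constant occurs in a fact.
\end{proof}

\subsection{Positive Maximal Systems}

Positive schemas cover keys, functional dependencies and all denial constraints. For them the gap becomes an exact dichotomy, and nonrecursive rules may project.

\begin{theorem}\textsc{[Dichotomy].}\label{exact}
Let $\Sigma$ be a positive maximal schema that is projection-free or nonrecursive, and consider instances without pins. Exactly one of the following holds, and it is decidable which.
\begin{enumerate}
\item The preferred models can be listed in polynomial time. Brave and cautious reasoning are then polynomial for every query.
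\item There are instances with $2^{\Omega(n)}$ preferred models, and cautious reasoning is coNP-complete for a fixed existential first-order query.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $I\subseteq\At(U)$ \emph{supported} if $\Ext(D,I)$ is a weak model once $IC$ is ignored, and \emph{consistent} if $\Ext(D,I)$ satisfies $IC$. Weak models correspond to the sets that are both. Unions of supported sets are supported, because their derivations remain valid. By positivity, subsets of consistent sets are consistent.

If a weak model is not preferred, take a larger one and consider the first new mapping atom in its derivation. Adding just that atom keeps the set of imports supported and consistent. So preferred models can be recognized in polynomial time, and cautious reasoning is in coNP.

\emph{(Projection-free and wild.)} For a fork $(S,Y_0,Y_1)$, the set $\At(S)\setminus(Y_0\cap Y_1)$ is a union of two supported sets. It does not give a weak model over $S$, so it is inconsistent. Hence no $X\in\W(U)$ satisfies $X|_S\subseteq Y_0\cap Y_1$. Facts (A) and (B) in the proof of Theorem~\ref{gap} therefore hold with $V=\emptyset$, and case 2 follows.

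\emph{(Projection-free and tame.)} If $\emptyset$ is inconsistent, there is no weak model. Otherwise, form a hypergraph whose vertices are the supported sets that mention at most $w$ constants. There are polynomially many of them. The edges are the minimal sets of vertices whose union is inconsistent.

A ground constraint mentions a set $S$ of at most $w$ constants, and its truth in $\Ext(D,I)$ depends only on the at most $r$ atoms of $I|_S$. Hence edges have size at most $r$, and the hypergraph can be built in polynomial time.

By locality, applied without $IC$, every supported set is the union of the vertices it contains. Taking unions is therefore a bijection from the maximal independent sets to the sets of imports of the preferred models.

Suppose there is a $k$-matching minor, with vertex set $Z$. For each pair, choose an edge contained in the union of $Z$ and that pair, and a ground constraint violated because of this edge. Remove from $Z$ all vertices outside the chosen edges. Restrict the instance to the constants of $Z$, of the pairs and of the chosen constraints. At most $(r+3)wk$ constants remain.

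Each of the $2^k$ choices of one vertex per pair, together with $Z$, gives a weak model of the restricted instance. The union of the imports of any two is inconsistent, so they extend to distinct preferred models. By Proposition~\ref{few}, $k$ is bounded by a constant. Now (Y) and (EG) give case 1.

\emph{(Nonrecursive.)} We construct a positive, maximal and projection-free schema $\Sigma'$. Process the non-base predicates in dependency order, and replace each by finitely many \emph{copies} with additional arguments, as follows.

Take a rule for $p$, and replace each non-base body atom by one of its copies, using fresh variables as additional arguments. For each way of doing so, introduce a new copy of $p$, defined by the resulting rule with the same kind of arrow. Its additional arguments are all the body variables that were missing from the head. Finally, replace each constraint by all its versions over copies.

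A ground atom of a copy encodes a derivation tree of $\Sigma$. Let $\pi$ map each such atom to the atom at the root of its tree, and fix the base facts. For a weak model $M$ of $\Sigma$, let $\alpha(M)$ consist of $D$ and the atoms whose trees contain only literals true in $M$.

If $M'$ is a weak model of $\Sigma'$, then $\pi(M')$ is a weak model of $\Sigma$. Indeed, derivations project, and any true body of a standard rule or a constraint lifts to a true body of one of its versions. Similarly, $\alpha(M)$ is a weak model of $\Sigma'$: its atoms are derived along their trees, it is closed under the standard rules, and a violated constraint would project to a violation in $M$.

Both maps are monotone, and
\[\pi(\alpha(M))=M,\qquad M'\subseteq\alpha(\pi(M')).\]
Since $\Ext$ is monotone in the imports, the preferred models are the inclusion-maximal weak models. Hence $\alpha$ and $\pi$ are inverse bijections between the preferred models of the two schemas.

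Apply the projection-free case to $\Sigma'$. An enumeration transfers through $\pi$. A hard query also transfers, because membership of an atom in $\alpha(M)$ is a fixed conjunction of literals over $M$.
\end{proof}

In case 1, one can compute in polynomial time which atoms are true in all preferred models, in some, or in none. This is the three-valued information that the well-founded semantics of \cite{CZ} is intended to approximate.

\section{Discussion}\label{disc}

In a mixed schema, every preferred model has an optimal cost. So Proposition~\ref{algo} also gives quasi-polynomial query answering for tame, mixed, projection-free schemas: list the optimal costs and compare the corresponding models. However, wildness no longer implies that there are many preferred models. The next theorem shows this, and shows that the other two hypotheses of Theorem~\ref{gap} cannot simply be dropped either.

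\begin{theorem}\textsc{[Limits of the Gap].}\label{nogap}
Consider any one of the following classes:
\begin{itemize}
\item[(a)] mixed projection-free schemas, with or without pins;
\item[(b)] positive maximal schemas, with or without pins;
\item[(c)] minimal projection-free schemas, without pins.
\end{itemize}
Let $L$ be a set of positive integers such that $i\in L$ is decidable in time polynomial in $i$, and let $\lambda(n)=|L\cap\{1,\dots,n\}|$. The class contains a schema whose largest number of preferred models over $n$ constants is exactly $2^{\lambda(n)}$. Moreover:
\begin{enumerate}
\item No algorithm distinguishes the schemas of the class that always have at most one preferred model from those that can have $2^{\Omega(n)}$.
\item Unless 3-SAT with $m$ variables is solvable in time $2^{m^{o(1)}}$, some schema of the class has no coNP-hard query, and yet has a query that cannot be answered in quasi-polynomial time under cautious reasoning.
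\end{enumerate}
\end{theorem}

\begin{proof}
Peer 2 has a unary base predicate $\mathit{dom}$. All other predicates belong to peer 1, whose base predicates are $\mathit{first}$ and $\mathit{succ}$. Denial constraints state that $\mathit{succ}$ is functional and injective, that there is at most one first element, and that it has no predecessor. The elements reachable from the first one then form a simple path $x_1,x_2,\dots$

Datalog expresses every polynomial-time property of successor structures with marked endpoints, by an effective simulation of clocked machines \cite{Pap,AHV}. Run such programs on every initial segment of the path, carrying its last element as an extra argument. We obtain a negation-free program $\Pi$ that derives $\mathit{in}(x_i)$ exactly for $i\in L$ and $\mathit{out}(x_i)$ exactly for $i\notin L$, and no other atoms over these two predicates.

Let $\Pi^+$ extend $\Pi$ with
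\[a'(X,X)\leftarrow a(X),\qquad a'(X,Y)\leftarrow a'(X,Z),\ \mathit{succ}(Y,Z),\]
and with the same two rules for $b'$ and $b$.

\emph{(Classes (a) and (b).)} Use the mapping rules $a(X)\leftharpoonup\mathit{dom}(X)$ and $b(X)\leftharpoonup\mathit{dom}(X)$, and the constraints
\[\leftarrow a(X),\ \mathit{out}(X)\qquad\text{and}\qquad\leftarrow a'(X,Y),\ b'(X,Y),\ \mathit{first}(Y).\]
For (b), take $\Pi^+$ as the standard rules. For (a), replace each rule $H\leftarrow B$ of $\Pi^+$ by the constraint $\leftarrow B,\nt H$, and import each predicate defined by $\Pi^+$ through
\[p(X_1,\dots,X_t)\leftharpoondown\mathit{dom}(X_1),\dots,\mathit{dom}(X_t).\]

For a set $A$ of atoms over $a$ and $b$, let $C(A)$ be the least model of $\Pi^+$ that contains $D$, $A$ and the demands. Call $A$ \emph{feasible} if $C(A)$ violates no constraint or veto, and all its mapping atoms have their arguments in $\mathit{dom}$. A weak model with maximal atoms $A$ exists exactly when $A$ is feasible, and then $C(A)$ is the least one. So the preferred models are the sets $C(A)$ for the maximal feasible sets $A$.

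Each rule of $\Pi^+$ has at most one body atom that depends on $A$. Hence
\[C(A)=C(\emptyset)\cup\bigcup_{u\in A}C(\{u\}).\]
A violation can involve two atoms outside $C(\emptyset)$ only if they are $a'(x,y)$ and $b'(x,y)$ with $y$ the first element. They are then derived from $a(x)$ and $b(x)$, and $x$ lies on the path.

Consequently, every minimal infeasible set has at most one member or is a pair $\{a(x_i),b(x_i)\}$. In the latter case $i\in L$, since otherwise $\{a(x_i)\}$ is already infeasible. These pairs are disjoint, so there are at most $2^{\lambda(n)}$ preferred models.

\emph{(Class (c).)} Translate $\Pi$ as in (a). Import $a$ and $b$ from $\mathit{dom}$ through minimal mapping rules, and add $\leftarrow\mathit{in}(X),\nt a(X),\nt b(X)$. If a weak model exists, the preferred models consist of the least model of $\Pi\cup D$ together with exactly one of $a(x_i),b(x_i)$ for each path position $i\in L$.

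\emph{(All three classes.)} These descriptions list the preferred models in time $2^{\lambda(n)}n^{O(1)}$. Take a path on $n$ constants, all in $\mathit{dom}$, with no pins. Its preferred models choose exactly one of $a(x_i),b(x_i)$ for each $i\in L$ with $i\le n$, in all possible ways. So the bound is attained.

On this instance, use the rules for $\goal$ from Theorem~\ref{gap}, with $a$ and $b$ in place of $e_0$ and $e_1$. They reduce unsatisfiability of 3-CNF formulas with $\lambda(n)$ variables to cautious reasoning, in time polynomial in $n$ and in the size of the formula.

For item 1, let $L$ be the set of $i$ such that a given Turing machine halts within $i$ steps. The schema is computable from the machine. If the machine does not halt, then $\lambda=0$. Otherwise $\lambda(n)=n-O(1)$.

For item 2, let $L=\{j^{\lceil\log j\rceil}\mid j\ge1\}$. Then $\lambda(n)\le2^{\sqrt{\log n}}$, so every query can be answered in time $2^{n^{o(1)}}$. A coNP-hard query would give the excluded algorithm for 3-SAT. On the other hand, formulas with $m$ variables reduce to $\goal$ on instances with $m^{\lceil\log m\rceil}$ constants. A quasi-polynomial algorithm for $\goal$ would thus give one for 3-SAT, which is also excluded.
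\end{proof}

The schemas in (a) and (b) force $\lambda(n)$ to govern the number of choices, because a conflict between two imports becomes visible only along a long path. Restricting the instance to a few constants destroys the conflict. Locality and pins rule this out in Theorem~\ref{gap}.

\section{Related Works}\label{rw}

\paragraph{Semantic Peer Data Management Systems.}
First-order and epistemic semantics for P2P systems were developed in \cite{Halevy,Calv04}, and inconsistency-tolerant semantics in \cite{Calv08,BB,CZ}. Their complexity results concern whole languages or syntactic fragments, such as the import case of \cite{BB}. The weak model semantics used here are those of Caroprese and Zumpano \cite{CZ}. Our results classify individual schemas, including those whose tractability comes from the interaction of several constraints.

\paragraph{Consistent Query Answering.}
Preferred models are close to database repairs \cite{ABC}. The complexity of repairs under denial and universal constraints is studied in \cite{CM,SC}, and the hypergraph of Theorem~\ref{exact} adapts the conflict hypergraph of \cite{CM}. Dichotomies that fix the query as well are known for restricted classes, such as primary keys with self-join-free queries \cite{KW}. Fontaine \cite{Fontaine} explains why extending them is difficult. Quantifying over all queries gives a coarser classification, which can in return cover much richer constraints.

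\paragraph{Ontology-Mediated Querying.}
The idea of classifying a theory by all its queries is due to Lutz and Wolter \cite{LW}. Hernich et al.\ \cite{HLPW} obtain dichotomies between polynomial time and coNP-hardness for guarded fragments that are invariant under disjoint unions. There, one failure of materializability can be copied to give hardness, by an encoding of satisfiability that goes back to Schaerf \cite{Schaerf}. Our hard query is of the same kind.

The theory $\forall x\,A(x)\vee\forall x\,B(x)$ is among the examples used in \cite{HLPW} to motivate the restriction to disjoint-union invariance. It is tame, and Corollary~\ref{univ} covers it. The two classifications are incomparable: theirs allows existential quantifiers and gives polynomial time, while ours needs neither guards nor that invariance.

\paragraph{Counting Maximal and Minimal Solutions.}
Graphs without large induced matchings have polynomially many maximal independent sets \cite{BY,Alekseev}. Yolov \cite{Yolov} extended this to hypergraphs with edges of bounded size, and his theorem supplies the polynomial bound in Theorem~\ref{exact}. These results concern families closed under subsets, a property that constraints with negation destroy.

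Lemma~\ref{halving} comes from learning theory \cite{ABCH,AHHM}, and the potential in Proposition~\ref{algo} is modelled on its count of shattered sets. The additional step here is to make the potential computable without knowing the models, by passing from forks to multisets of defects. Classifications into quasi-polynomial and hard cases also occur in the work of Feder and Hell on full constraint satisfaction problems \cite{FH}.

\section{Concluding Remarks and Directions for Further Research}\label{concl}

For maximal or minimal projection-free schemas with pins, one decidable property governs both the number of preferred models and the cost of answering all queries. Either arbitrarily many forks are independent, and some query is coNP-hard, or all preferred models can be listed in quasi-polynomial time. For positive maximal schemas that are projection-free or nonrecursive, the feasible case is polynomial. The gap does not survive the combination of the two semantics into the Max-Min Weak Model Semantics.

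Two questions remain open. The first is whether every tame schema has polynomially many preferred models that can be listed in polynomial time. The second is which uses of projection under negation admit a classification. The supplier example of \cite{CZ}, in which a constraint negates a projection of an imported relation, is of this kind and lies outside Theorems~\ref{gap} and~\ref{exact}.

\end{document}
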